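# Nonasymptotic one- and two-sample tests against arbitrary alternatives: aggregated quadratic tests are always nearly minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian samples in $\mathbb R^d$ have means $\mu$ and $\nu$. We test $\mu=\nu$ against $\mu-\nu\in\delta\Theta$, where $\Theta$ is an arbitrary set; separation in any norm is a special case. We determine the minimal separation distance $\delta$ up to a factor polylogarithmic in $d$, for every $\Theta$, every covariance structure and every error level $\alpha\le 1/10$. It is given by a geometric covering functional, and it is attained by a Bonferroni aggregation of squared-norm tests on subspaces. Consequently, the same separation is achievable when only an upper bound on the covariance is known, and when the noise is a linear image of independent sub-Gaussian variables. Some logarithmic loss is unavoidable for these tests. The main technical tool is an inequality showing that the Hessians of two convex functions decorrelate under Gaussian noise.

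## 1 Introduction

Let $(X_i)_{i\le n}$ and $(Y_j)_{j\le m}$, with $n,m\ge2$, be independent i.i.d. samples in $\mathbb R^d$ with means $\mu,\nu$ and covariance matrices $\Sigma,S$. Given a nonempty set $\Theta\subset\mathbb R^d$, we study the problem
$$
(H_0):\ \mu=\nu,\qquad\text{against}\qquad (H_1(\delta)):\ \mu-\nu\in\delta\Theta. \tag{1}
$$
The choice $\Theta=\{x:\|x\|\ge1\}$ gives separation in a norm. Other choices give sparse, smooth, low-rank or combinatorial alternatives. The one-sample problem is the case $\nu=0$, $S=0$.

Put $M=\Sigma/n+S/m$. For the Euclidean norm and a fixed error level, Blanchard and Fermanian (2021) showed that the smallest detectable $\delta$ is of order $(\operatorname{tr}M^2)^{1/4}$. This can be far below the estimation error $(\operatorname{tr}M)^{1/2}$. Their test thresholds an unbiased estimator of the squared distance between the means.

We ask what replaces this formula and this test when $\Theta$ has no structure. It turns out that the same statistic, computed on suitable subspaces and combined by a union bound, is always enough.

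### 1.1 Relation to signal detection in the Gaussian sequence model

Separation rates are usually found one alternative at a time, by designing a test and a matching prior; see Ingster and Suslina (2003). A recurring procedure, developed by Spokoiny (1996), Baraud (2002) and Baraud, Huet and Laurent (2003), runs a chi-squared test on each subspace of a collection and rejects if one of them does. Our upper bound is this procedure. The contribution is the converse.

Geometric results are available for particular classes. These include convex cones (Wei, Wainwright and Guntuboyina, 2019), ellipses (Wei and Wainwright, 2020), and quadratically convex orthosymmetric sets, where Kolmogorov widths determine the rate (Neykov, 2023; see also Li and Neykov, 2026). Kim (2026) gives the dependence on the error probabilities for several classical problems. To our knowledge, no geometric expression for the rate was known for a general set, or for a general norm.

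### 1.2 Relation to high-dimensional and combinatorial testing

In many high-dimensional problems, a global test combined with a scan is optimal. Submatrix detection (Butucea and Ingster, 2013) is an example. For general combinatorial classes, Addario-Berry et al. (2010) give upper and lower bounds that match in a number of cases.

One might expect that, for some alternatives, statistics of higher degree such as cycle counts or tensor contractions would beat every scan of quadratic statistics by a power of $d$. We prove that this never happens when computation is unrestricted.

### 1.3 Relation to Gaussian processes and noise sensitivity

By the majorizing measure theorem (Talagrand, 1987, 2014), the expected norm of a Gaussian vector is captured by a union bound over linear forms. This describes the error of *estimating* a mean in any norm. Our theorem is a counterpart for *testing*, with cylinders in place of slabs. Its dual form uses "spread" priors, in the spirit of Talagrand (2010).

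For monotone Boolean functions, the first Fourier level controls the next ones up to logarithms (Talagrand, 1996; Benjamini, Kalai and Schramm, 1999). We need an analogue for convex functions, where the second Hermite level plays this role. The general analogy between monotonicity and convexity has been developed by De, Nadimpalli and Servedio (2022).

### 1.4 Overview of contributions

Fix $\alpha\in(0,1/10]$ and assume $M$ invertible. Let $\delta^*$ be the infimum of those $\delta$ for which some test of (1) has worst-case Type I and Type II errors summing to at most $\alpha$, when the samples are Gaussian with known $\Sigma,S$.

A *projector* is a nonzero orthogonal projection, and $|\cdot|$ is the Euclidean norm. Put
$$
\lambda(P,u)=\sqrt{u\operatorname{rk}P}+u,\qquad |x|_P=|PM^{-1/2}x|.
$$
A finite family $(P_j,u_j)$ is *admissible* if $\sum_je^{-u_j}\le\alpha$. Define
$$
\delta_{\rm agg}=\inf_{(P_j,u_j)\text{ admissible}}\ \sup_{\theta\in\Theta}\ \min_j\ \frac{\sqrt{\lambda(P_j,u_j)}}{|\theta|_{P_j}}. \tag{2}
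$$
Our main result (Theorem 3) is that, for every $\Theta$,
$$
\frac{c\,\delta_{\rm agg}}{\log^{10}(ed)}\ \le\ \delta^*\ \le\ C\,\delta_{\rm agg}. \tag{3}
$$
We also obtain a criterion for lower bounds that involves only quadratic forms of the prior (Theorem 4), and an extension to unknown covariances and non-Gaussian data (Corollary 5). The logarithmic factor cannot be replaced by a constant (Proposition 6).

### 1.5 Organization of the paper

Section 2 states the results and Section 3 proves them. Throughout, $\ell=\log(ed)$, $u_0=\log(1/\alpha)>2$, and $G$ is a standard Gaussian vector. The letters $c,C$ denote positive numerical constants that may change from line to line. For matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the entrywise inner product and its norm.

## 2 Main results

### 2.1 A general upper bound on separation distances

For a projector $P$, the usual unbiased estimator of $|\mu-\nu|_P^2$ is
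$$
U_P=|\bar X-\bar Y|_P^2-\frac{\sum_i|X_i-\bar X|_P^2}{n(n-1)}-\frac{\sum_j|Y_j-\bar Y|_P^2}{m(m-1)}.
$$
It is the statistic of Blanchard and Fermanian applied to projected data. As in their work, we isolate the concentration property that is needed. In this subsection $M$ may be any positive definite matrix.

**Assumption 1.** For every projector $P$ and every $u\ge1$,
$$
\mathbb P\Big(\big|U_P-|\mu-\nu|_P^2\big|>K\sqrt u\,|\mu-\nu|_P+K^2\lambda(P,u)\Big)\le e^{-u}/2.
$$

**Proposition 2.** *If $\delta>3K\delta_{\rm agg}$, there is an admissible family for which the test*
$$
\mathbf 1\{\exists j:\ U_{P_j}>K^2\lambda(P_j,u_j)\} \tag{4}
$$
*has errors summing to at most $\alpha$, uniformly over distributions satisfying Assumption 1.*

### 2.2 Optimality for every alternative

**Theorem 3.** *Inequality (3) holds for every nonempty $\Theta\subset\mathbb R^d$, every $\alpha\le1/10$, and all $\Sigma,S,n,m$ with $M=\Sigma/n+S/m$ invertible.*

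For separation in a norm, $\delta_{\rm agg}$ is the smallest dilation of the unit ball that contains an admissible intersection of cylinders $\bigcap_j\{|x|_{P_j}^2<\lambda(P_j,u_j)\}$. For fixed $\alpha$, allowing only projectors of rank one gives the order of the estimation error, by the majorizing measure theorem. Thus, up to logarithms, the advantage of testing over estimation in any norm is the gain from replacing slabs by cylinders.

The lower bound comes from the following dual statement.

**Theorem 4.** *Suppose that a random vector $\theta$ with values in $M^{-1/2}\Theta$ satisfies*
$$
\mathbb P\big(|P\theta|^2\ge\varepsilon\lambda(P,u)\big)\le e^{-u}\quad\text{for all projectors }P\text{ and all }u\ge u_0. \tag{5}
$$
*Then $\delta^*\ge c\,\varepsilon^{-1/2}\ell^{-37/4}$.*

No independence or symmetry is required of the prior, and no likelihood ratio has to be computed.

Say that the data follow the *sub-Gaussian setting* if $X_i=\mu+\Lambda\xi_i$ and $Y_j=\nu+\Lambda'\xi'_j$. Here $\Lambda,\Lambda'$ are unknown matrices, and all coordinates of the $\xi_i,\xi_j'$ are independent and centered, with variance one and $\psi_2$-norm at most $K_0$.

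**Corollary 5.** *Let $\delta^*$ be the Gaussian separation distance for known covariances $\Sigma_0,S_0$, and let $M=\Sigma_0/n+S_0/m$. If $\delta>CK_0\ell^{10}\delta^*$, a single test of the form (4) has errors summing to at most $\alpha$ over all distributions of the sub-Gaussian setting with $\Sigma/n+S/m\preceq M$.*

This holds already for $n=m=2$, where the covariance cannot be estimated and no normal approximation is available.

**Proposition 6.** *Let $\alpha=1/10$ and $M=I$. For all large $d$ there is a set $\Theta$ with $\delta_{\rm agg}\ge c\sqrt{\ell/\log\ell}\;\delta^*$.*

### 2.3 Comparison inequalities for convex functions

Call a random vector $\theta$ *$\epsilon$-spread* if $|\theta|^2\le2\epsilon\max(d,u_0)$ almost surely and
$$
\|\theta^\top W\theta\|_{L^p}\le\epsilon\big(\sqrt p\,\|W\|_2+p\|W\|_{\rm op}\big)\quad\text{for all }W\succeq0,\ p\ge u_0. \tag{6}
$$

**Theorem 7.** *Let $\theta$ be $\epsilon$-spread and independent of $G$, with $\epsilon\le c\ell^{-18}$. For every convex 1-Lipschitz function $f$,*
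$$
\mathbb Ef(\theta+G)-\mathbb Ef(G)\le C\ell^9\sqrt{\epsilon u_0}.
$$

The proof replaces $\theta$, in $O(\ell)$ steps, by Gaussian vectors with random covariance matrices. The next proposition makes the replacement possible, and the one after it controls the resulting mixtures. Let $G_t$ be standard Gaussian and jointly Gaussian with $G$, with $\mathbb E\,GG_t^\top=tI$.

**Proposition 8.** *Let $f,g$ be smooth convex functions whose derivatives of each order at least two are bounded, with $\nabla^2f,\nabla^2g\preceq ed\,I$. For $0\le t\le c\ell^{-9}$,*
$$
\mathbb E\langle\nabla^2f(G),\nabla^2g(G_t)\rangle\le2\langle\mathbb E\nabla^2f(G),\mathbb E\nabla^2g(G)\rangle+\frac1{ed}.
$$

**Proposition 9.** *Let $V$ be a random matrix with $0\preceq V\preceq I/2$. Assume $\|\langle W,V\rangle\|_{L^p}\le\sigma\sqrt p\,\|W\|_2$ for all $W\succeq0$ and $p\ge u_0$, where $\sigma\le c/\ell$. If $\zeta\sim\mathcal N(0,I+V)$ given $V$, then every 1-Lipschitz $f$ satisfies $\mathbb Ef(\zeta)-\mathbb Ef(G)\le2\sqrt{u_0}$.*

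### 2.4 Concluding remarks

**A technical point: Hessians and positive matrices.** Positivity alone does not give Proposition 8. For the matrix field $x\mapsto xx^\top$, the left side would be at least $t^2d^2$ and the right side would be of order $d$. The proof uses the full symmetry of the third and fourth derivatives.

**Perspectives.**

- The exponent 10 has not been optimized. By Proposition 6, it cannot be lowered below $1/2$.
- The null hypothesis in (1) is exact equality. Relevant differences $\|\mu-\nu\|\le\eta$ in a general norm are not covered.
- The family in (4) depends on $\Theta$ and on the bound $M$, and it may be exponentially large. We make no claim about computation or about adaptation to $M$.

## 3 Proofs

We first record some standard tools.

**Matrix Khintchine inequality** (Lust-Piquard and Pisier, 1991; in this form, Tropp, 2015, Theorem 4.1.1, after integration). Let $N_a$ be $d_1\times d_2$ matrices with $\sum N_aN_a^\top\preceq vI$ and $\sum N_a^\top N_a\preceq vI$. For $p\ge1$,
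$$
\Big\|\,\big\|\textstyle\sum_aG_aN_a\big\|_{\rm op}\Big\|_{L^p}\le C\sqrt{v\,(p+\log(d_1+d_2))}. \tag{7}
$$

**Change of measure.** If $0\le\omega\le e^p\,\mathbb E\omega$ with $p\ge1$, Hölder's inequality gives
$$
\mathbb E[\omega Z]\le e\,\mathbb E\omega\,\|Z\|_{L^p}. \tag{8}
$$

**Gaussian interpolation.** For smooth $\varphi,\psi$ whose derivatives have polynomial growth,
$$
\tfrac{d}{dt}\,\mathbb E[\varphi(G)\psi(G_t)]=\mathbb E\langle\nabla\varphi(G),\nabla\psi(G_t)\rangle. \tag{9}
$$

**Chaining.** Suppose $\|\langle x,\xi\rangle\|_{L^q}\le\sqrt q\,|x|$ for all $x$ and all $q\ge p\ge1$. For every bounded set $\mathcal T$,
$$
\Big\|\sup_{x\in\mathcal T}|\langle x,\xi\rangle|\Big\|_{L^p}\le C\Big(\mathbb E\sup_{x\in\mathcal T}\langle x,G\rangle+\sqrt p\,\sup_{x\in\mathcal T}|x|\Big). \tag{10}
$$
This known consequence of the majorizing measure theorem is recalled in Section 3.6.

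### 3.1 Proof of Proposition 2 and Corollary 5

Choose an admissible family for which the supremum in (2) is below $\delta/(3K)$, and write $\lambda_j=\lambda(P_j,u_j)$. By a union bound, the Type I error is at most $\alpha/2$.

Under the alternative, some $j$ has $x:=|\mu-\nu|_{P_j}\ge3K\sqrt{\lambda_j}$. With probability at least $1-\alpha/2$,
$$
U_{P_j}\ge x^2-Kx\sqrt{\lambda_j}-K^2\lambda_j\ge5K^2\lambda_j.
$$
This proves Proposition 2.

In the sub-Gaussian setting with $\Sigma/n+S/m\preceq M$, the difference $U_P-|\mu-\nu|_P^2$ is a linear form plus a centered quadratic form in the independent coordinates. The linear form has variance at most $4|\mu-\nu|_P^2$.

The matrix of the quadratic form is a signed sum of three positive semidefinite matrices, one for each term of $U_P$. Each has operator norm at most 1 and trace at most $\operatorname{rk}P$. The sum therefore has operator norm at most 3 and Frobenius norm at most $3\sqrt{\operatorname{rk}P}$.

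By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), a quadratic form with matrix $B$ deviates from its mean by at most $CK_0^2(\sqrt u\|B\|_2+u\|B\|_{\rm op})$, with probability at least $1-2e^{-u}$. Together with the sub-Gaussian tail of the linear form, this gives Assumption 1 with $K=CK_0$.

The upper bound in (3) follows. Corollary 5 then follows from the lower bound in (3), proved in Section 3.5. ∎

### 3.2 Proof of Proposition 8

Add $(ed)^{-4}|x|^2/2$ to both functions. This increases the left side, and it increases $\langle\mathbb E\nabla^2f,\mathbb E\nabla^2g\rangle$ by at most $1/(2ed)$. It is therefore enough to prove the inequality without its additive term, assuming
$$
(ed)^{-4}I\preceq\nabla^2f,\nabla^2g\preceq2ed\,I. \tag{11}
$$
Write $H=\nabla^2f(G)$, $A=\mathbb EH$ and $T=\mathbb E\nabla^3f(G)$. Define $A',T'$ from $g$ in the same way.

The *marginals* of a 3-tensor $R$ are the matrix $Q_1(R)_{ii'}=\sum_{j,k}R_{ijk}R_{i'jk}$ and its analogues $Q_2(R),Q_3(R)$ for the other two indices. For $q,\tau\in(0,\infty)^3$, let $h(q,\tau)$ be the minimum of
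$$
\tau_2\min\Big\{(q_1+q_2)\tau_1,\ \ q_1\tau_1+\big(q_1+q_2+\sqrt{q_2q_3}\big)\tau_3\Big\}
$$
over the six simultaneous permutations of the indices. The function $h$ is continuous, positive and nondecreasing. It is homogeneous of degree one in $q$ and of degree two in $\tau$.

**Lemma 10.** *Assume (11). Let $P_1,P_2,P_3$ be projectors and $R$ a tensor, with $Q_i(R)\preceq q_iP_i$ and $\operatorname{tr}(P_iA)\le\tau_i$ for $i=1,2,3$. Then $\langle T,R\rangle^2\le C\ell\,h(q,\tau)$.*

*Proof.* Since $T$ is symmetric, it suffices to treat the identity permutation. Let $N_{ij}=\sum_kR_{ijk}G_k$, so that $N=P_1NP_2$. Integration by parts and the Cauchy–Schwarz inequality give
$$
\langle T,R\rangle^2=\big(\mathbb E\operatorname{tr}(N^\top HP_2)\big)^2\le\tau_2\,\mathbb E\langle H,NN^\top\rangle.
$$
By (11), we may use (8) with $p=6\ell$ and $\omega=\operatorname{tr}(P_iH)$. Together with (7), this gives the first bound:
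$$
\mathbb E\langle H,NN^\top\rangle\le\mathbb E\big[\operatorname{tr}(P_1H)\|N\|_{\rm op}^2\big]\le C\ell\,(q_1+q_2)\tau_1.
$$

For the second bound, use the symmetry of the fourth derivative:
$$
\mathbb E[H_{ii'}(G_kG_{k'}-\delta_{kk'})]=\mathbb E\,\partial_{ii'kk'}f(G)=\mathbb E[H_{kk'}(G_iG_{i'}-\delta_{ii'})].
$$
Put $R_i=(R_{ijk})_{j,k}$, $B_{ii'}=R_i^\top R_{i'}$ and $Z=\sum_{i,i'}(G_iG_{i'}-\delta_{ii'})B_{ii'}$. Then $Z=P_3ZP_3$, and by (8),
$$
\mathbb E\langle H,NN^\top\rangle=\langle A,Q_1(R)\rangle+\mathbb E\langle H,Z\rangle\le q_1\tau_1+e\,\tau_3\big\|\,\|Z\|_{\rm op}\big\|_{L^{6\ell}}.
$$
Let $G'$ be an independent copy of $G$. By Jensen's inequality we may replace $\delta_{ii'}$ by $G_i'G_{i'}'$. Rotating to $(G\pm G')/\sqrt2$ then bounds the last norm by twice that of $\sum G_iG'_{i'}B_{ii'}$.

Apply (7) in $G$ and then in $G'$, as in Haagerup and Pisier (1993). The result is at most $C\ell$ times the largest of
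$$
\Big\|\sum B_{ii'}B_{ii'}^\top\Big\|_{\rm op}^{1/2},\quad\Big\|\sum B_{ii'}^\top B_{ii'}\Big\|_{\rm op}^{1/2},\quad\big\|[B_{ii'}]_{i,i'}\big\|_{\rm op},\quad\big\|[B_{i'i}]_{i,i'}\big\|_{\rm op}.
$$
Since $\sum R_iR_i^\top=Q_2(R)$ and $\sum R_i^\top R_i=Q_3(R)$, the first two are at most $\sqrt{q_2q_3}$ and the third is at most $q_2$. The bilinear form of the fourth matrix is
$$
\sum_{j,k,k'}\Big(\sum_iy_{ik}R_{ijk'}\Big)\Big(\sum_{i'}y'_{i'k'}R_{i'jk}\Big)\le q_1\|y\|_2\|y'\|_2,
$$
by Cauchy–Schwarz. This gives the second bound. ∎

We need two more properties of $h$. Each of its terms contains two distinct $\tau_i$, so
$$
h\big(q,(x_i\tau_i)_i\big)\le(x_1x_2+x_1x_3+x_2x_3)\,h(q,\tau). \tag{12}
$$
Moreover,
$$
h(q,\tau)\,h(q,\tau')\le27\qquad\text{if }q_i\tau_i\tau_i'=1\text{ for }i=1,2,3. \tag{13}
$$
To check (13), order the indices so that $q_1\le q_2\le q_3$. Then $h(q,\tau)\le3\tau_2\min(x,y+z)$, where $x=q_2\tau_1$, $y=q_1\tau_1$ and $z=\sqrt{q_2q_3}\,\tau_3$. Define $x',y',z'$ from $\tau'$. We have
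$$
\min(x,y+z)\min(x',y'+z')\le xy'+yx'+zz'=3q_2,
$$
and $\tau_2\tau_2'=1/q_2$.

**Lemma 11.** *Under (11), $|\langle T,T'\rangle|\le C\ell^9\langle A,A'\rangle$.*

*Proof.* We may assume $T,T'\ne0$. We apply Cauchy–Schwarz with weights chosen by a fixed point argument.

Let $D$ be obtained from $A'$ by rounding each eigenvalue up to a power of two, so that $A'\preceq D\preceq2A'$. Let $\mathcal Q$ be the compact convex set of symmetric matrices $Q$ that commute with $D$ and satisfy $Q\succeq I/d$ and $\operatorname{tr}Q\le3$.

For $Q\in\mathcal Q$, take a joint orthonormal eigenbasis of $D$ and $Q$, with eigenvalues $\beta_i$ and $q_i$. In this basis, set
$$
w_{ijk}=h\Big((q_i,q_j,q_k),\Big(\frac{\beta_i}{q_i},\frac{\beta_j}{q_j},\frac{\beta_k}{q_k}\Big)\Big),\qquad R_{ijk}=w_{ijk}^{1/2}T_{ijk},\qquad R'_{ijk}=w_{ijk}^{-1/2}T'_{ijk}.
$$
The tensors $R,R'$ are symmetric and nonzero, and $\langle R,R'\rangle=\langle T,T'\rangle$. Multiplication by $w$ is a continuous function of the commuting operators $D\otimes I\otimes I$, $Q\otimes I\otimes I$ and their analogues in the other factors. Hence $R,R'$ do not depend on the chosen basis, and they are continuous in $Q$.

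Let $\mathsf P_D$ delete the off-diagonal blocks of a matrix with respect to the eigenspaces of $D$. The map
$$
Q\longmapsto\frac Id+\mathsf P_D\Big(\frac{Q_1(R)}{\|R\|_2^2}+\frac{Q_1(R')}{\|R'\|_2^2}\Big)
$$
sends $\mathcal Q$ continuously into itself. By Brouwer's theorem it has a fixed point, and we take $Q$ to be one.

Partition the basis into groups $b$ on which $\beta_i=\beta_b$ and $q_i\in(q_b/2,q_b]$, with $q_b$ a power of two. There are $B\le C\ell^2$ groups. Let $P_b$ be their projectors, and put
$$
x_b=\beta_b\operatorname{tr}(P_bA),\qquad y_b=q_b\operatorname{rk}P_b.
$$
Then $\sum x_b\le2\langle A,A'\rangle$, $\sum y_b\le6$, and $\operatorname{tr}(P_bA')\le y_b\beta_b/q_b$.

For a triple $\mathbf b=(b_1,b_2,b_3)$, let $R_{\mathbf b}$ be the corresponding block of $R$. The fixed point equation gives
$$
Q_i(R_{\mathbf b})\preceq P_{b_i}Q_1(R)P_{b_i}\preceq\|R\|_2^2\,q_{b_i}P_{b_i},
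$$
and likewise for $R'$. On this block, $w$ is within a factor 8 of its value $w_{\mathbf b}$ at the parameters $(\beta_{b_i},q_{b_i})$. All products $T_{ijk}R_{ijk}$ are nonnegative. Thus Lemma 10, (12) and (13) give
$$
\|R_{\mathbf b}\|_2^2\le Cw_{\mathbf b}^{1/2}\langle T,R_{\mathbf b}\rangle\le C\sqrt\ell\,\|R\|_2\sum_{i<j}\sqrt{x_{b_i}x_{b_j}}.
$$
Similarly, Lemma 10 for $g$, together with (12), gives
$$
\|R'_{\mathbf b}\|_2^2\le Cw_{\mathbf b}^{-1/2}\langle T',R'_{\mathbf b}\rangle\le C\sqrt\ell\,\|R'\|_2\sum_{i<j}\sqrt{y_{b_i}y_{b_j}}.
$$
Sum over $\mathbf b$, using $(\sum\sqrt{x_b})^2\le B\sum x_b$ and the same inequality for $y$. We obtain
$$
\|R\|_2\le C\sqrt\ell\,B^2\langle A,A'\rangle,\qquad\|R'\|_2\le C\sqrt\ell\,B^2.
$$
The product of these bounds proves the lemma. ∎

To finish, let $F(t)=\mathbb E\langle\nabla^2f(G),\nabla^2g(G_t)\rangle$. By (9), $F'(t)=\mathbb E\langle\nabla^3f(G),\nabla^3g(G_t)\rangle$. Write
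$$
G=\sqrt t\,U+\sqrt{1-t}\,U',\qquad G_t=\sqrt t\,U+\sqrt{1-t}\,U'',
$$
with $U,U',U''$ independent standard Gaussian vectors. Given $U$, apply Lemma 11 to $x\mapsto f(\sqrt t\,U+\sqrt{1-t}\,x)/(1-t)$ and to its analogue for $g$. Both satisfy (11). This yields $(1-t)|F'(t)|\le C\ell^9F(t)$, and therefore $F(t)\le2F(0)$ for $t\le c\ell^{-9}$. ∎

### 3.3 Proof of Proposition 9

Let $V_a$, $a\le d^2$, be the entries of $V$. Splitting the symmetric part of $W$ into positive and negative parts shows that the hypothesis holds for all matrices $W$, with $2\sigma$ in place of $\sigma$.

The next lemma is a matrix level-one inequality in the spirit of Ben-Aroya, Regev and de Wolf (2008). The transfer from Gaussian to sub-Gaussian vectors by majorizing measures is used in a related way by Diakonikolas et al. (2024).

**Lemma 12.** *Let $\varrho$ be a random $r\times r$ matrix, arbitrarily dependent on $V$, with $\mathbb E\varrho=I$ and $0\preceq\varrho\preceq e^bI$. Then the matrices $N_a=\mathbb E[V_a\varrho]$ satisfy*
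$$
\sum_a\|N_a\|_2^2\le C\sigma^2(u_0+b+\log r)\,r.
$$

*Proof.* Choose a projector $\Pi$ maximizing $q=\sum_a\|\Pi N_a\Pi\|_2^2/\operatorname{rk}\Pi$. It is enough to bound $q$. The hypotheses survive compression to the range of $\Pi$, so we may assume $\Pi=I$ and $q>0$.

Put $Q=\sum N_a^2$, so that $\operatorname{tr}Q=qr$. Let $P$ be the spectral projection of $Q$ on $[0,4q]$. Then $\operatorname{rk}(I-P)\le r/4$, and maximality of $q$ gives
$$
qr\le2\sum_a\|PN_a\|_2^2+qr/4.
$$
Let $E=(Q+qI)^{1/2}$ and $L_a=PN_aE^{-1}$. Then $\sum L_a^\top L_a\preceq I$ and $\sum L_aL_a^\top\preceq4I$.

Put $L=\sum V_aL_a$. Its operator norm is the supremum of $\langle x,V\rangle$ over the vectors $x=(y^\top L_az)_a$ with $|y|=|z|=1$, and these vectors have norm at most one. By (10) and (7), with $p=u_0+b$,
$$
\big\|\,\|L\|_{\rm op}\big\|_{L^p}\le C\sigma\sqrt{u_0+b+\log r}.
$$
Set $\omega=\frac12\operatorname{tr}[\varrho(\sqrt q\,I+E^2/\sqrt q)]$. By Cauchy–Schwarz,
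$$
|\operatorname{tr}(\varrho LE)|\le\|L\|_{\rm op}(\operatorname{tr}\varrho)^{1/2}(\operatorname{tr}\varrho E^2)^{1/2}\le\omega\|L\|_{\rm op}.
$$
Also $\mathbb E\omega=\frac32r\sqrt q$ and $\omega\le e^b\mathbb E\omega$. Hence (8) yields
$$
\tfrac38qr\le\sum_a\|PN_a\|_2^2=\mathbb E\operatorname{tr}(\varrho LE)\le Cr\sqrt q\,\sigma\sqrt{u_0+b+\log r},
$$
which is the required bound on $q$. ∎

Let $V'$ be an independent copy of $V$ and put $z_k=\mathbb E\langle V,V'\rangle^k$. We claim that
$$
z_{k+1}\le\tfrac12(u_0+k+1)\max(z_k,1),\qquad k\ge0. \tag{14}
$$
Put $\Omega=\mathbb EV^{\otimes k}\preceq I$, so that $z_k=\|\Omega\|_2^2$. Almost surely, the range of $V^{\otimes k}$ lies in that of $\Omega$, and inverses below are taken on this range.

For $b\ge0$, let $P_b$ be the spectral projection of $\Omega$ on $(2^{-b-1},2^{-b}]$, and let $r_b\le d^k$ be its rank. Then $\sum4^{-b}r_b\le4z_k$. Moreover $z_{k+1}=\sum_{b,b'}x_{bb'}$, where
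$$
x_{bb'}=\sum_a\big\|P_b\,\mathbb E[V_aV^{\otimes k}]\,P_{b'}\big\|_2^2.
$$
These numbers satisfy three bounds.

1. Since $-\Omega\preceq\mathbb E[V_aV^{\otimes k}]\preceq\Omega$, we have $x_{bb'}\le d^22^{-b-b'}\min(r_b,r_{b'})$.
2. They are squared Frobenius norms of blocks of the positive semidefinite matrix $\mathbb EV^{\otimes(k+1)}$. Hence $x_{bb'}\le\sqrt{x_{bb}x_{b'b'}}$.
3. Lemma 12, applied on the range of $P_b$ to $\varrho=P_b\Omega^{-1/2}V^{\otimes k}\Omega^{-1/2}P_b\preceq2^{b+1}I$, gives $x_{bb}\le C\sigma^2(u_0+b+k\ell)4^{-b}r_b$.

By the first bound, pairs with $|b-b'|>\lceil\log_2(16d^2)\rceil$ contribute at most $z_k/2$. By the second, the remaining pairs contribute at most $C\ell\sum x_{bb}$. Since $2^{-b}r_b\le1$ for $b>2k\ell$,
$$
\sum_bb\,4^{-b}r_b\le8k\ell z_k+2.
$$
The third bound now gives
$$
z_{k+1}\le z_k/2+C\sigma^2\ell^2(u_0+k)\max(z_k,1).
$$
This proves (14) when $\sigma\le c/\ell$.

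It follows that $z_k\le2^{-k}\prod_{i=1}^k(u_0+i)$, and so $\mathbb Ee^{\langle V,V'\rangle}\le2^{u_0+1}$. The eigenvalues of $VV'$ lie in $[0,1/4]$. A Gaussian integral therefore gives
$$
1+\chi^2(\zeta\,\|\,G)=\mathbb E\det(I-VV')^{-1/2}\le\mathbb Ee^{\langle V,V'\rangle}.
$$
Hence $\mathrm{KL}(\zeta\|G)\le(u_0+1)\log2\le2u_0$. Gaussian concentration and the variational formula for entropy give $\mathbb Ef(\zeta)-\mathbb Ef(G)\le\sqrt{2\,\mathrm{KL}(\zeta\|G)}$, which concludes the proof. ∎

### 3.4 Proof of Theorem 7

We use the following version of the noncommutative John–Nirenberg inequality (compare Junge and Musat, 2007). It is proved in Section 3.6.

**Lemma 13.** *Let $N_1,\dots,N_{2^L}\succeq0$ be $d\times d$ matrices adapted to a filtration $(\mathcal G_k)$. Suppose $\mathbb E[\sum_{k\ge j}N_k\mid\mathcal G_j]\preceq bI$ for every $j$. Then, for $u>0$,*
$$
\mathbb P\Big(\big\|\textstyle\sum_kN_k\big\|_{\rm op}>b\,(1+L\sqrt{2u})^2\Big)\le Ld\,e^{-u}.
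$$

Put $s_0=C_1\ell^{18}$, with $C_1$ a large numerical constant, and put $\epsilon_0=1/(1536s_0)$. The function $t\mapsto\mathbb Ef(t\theta+G)-\mathbb Ef(G)$ is convex and vanishes at zero. It is therefore enough to prove the bound $C\sqrt{u_0}$ for $\epsilon=\epsilon_0$.

If $u_0>d$, this follows from the Lipschitz property, so assume $u_0\le d$. Replace $f$ by $\mathbb Ef(\cdot+G/\sqrt d)$. This changes $f$ by at most one and makes it satisfy the hypotheses of Proposition 8. Define
$$
\Phi(x)=\mathbb Ef(x+G),\qquad\mathcal D(\theta)=\mathbb E\Phi(\theta)-\Phi(0),\qquad J=\lceil2\ell\rceil.
$$
Then $0\preceq\nabla^2\Phi\preceq I$ and $2\le J\le ed$.

**Lemma 14.** *If $\theta$ is $\epsilon$-spread with $\epsilon\le16\epsilon_0$, there is an $\epsilon$-spread vector $\theta^+$ such that*
$$
\mathbb E|\theta^+|^2\le\tfrac18\mathbb E|\theta|^2+u_0,\qquad\mathcal D(\theta)\le\Big(1-\frac1J\Big)\mathcal D\Big(\frac{\theta^+}{1-1/J}\Big)+\frac{4\sqrt{u_0}}J.
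$$

To deduce the theorem, iterate the map $\theta\mapsto\theta^+/(1-1/J)$ exactly $J$ times. This is allowed because $(1-1/J)^{-2J}\le16$. Each step replaces the second moment $v$ by at most $v/2+4u_0$. The last vector thus has second moment at most $2^{-J}d+8u_0\le9u_0$, so its value of $\mathcal D$ is at most $3\sqrt{u_0}$. Backward induction gives $\mathcal D(\theta)\le4\sqrt{u_0}$.

*Proof of Lemma 14.* We use the observation process underlying stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Let $Z_s=s\theta+B_s$, where $B$ is an independent Brownian motion, and let $(\mathcal F_s)$ be the filtration of $Z$. The posterior mean and covariance of $\theta$ given $\mathcal F_s$ are
$$
a_s=\nabla\psi_s(Z_s),\qquad\Gamma_s=\nabla^2\psi_s(Z_s),\qquad\text{where }\psi_s(z)=\log\mathbb Ee^{\langle z,\theta\rangle-s|\theta|^2/2}.
$$
Since $|\theta|^2\le d/s_0$, the convex function $\psi_s$ satisfies $\operatorname{tr}\nabla^2\psi_s\le d/s_0$ everywhere.

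Let $L=\lceil\log_2(ed)\rceil$ and $s_k=s_0(1+k2^{-L})$ for $1\le k\le2^L$. Set
$$
\theta^+=2^{-L}\sum_k\mathbb E[a_{s_k}\mid\theta],\qquad\bar\Gamma=2^{-L}\sum_k\Gamma_{s_k}.
$$
By Jensen's inequality, $\theta^+$ is $\epsilon$-spread.

*Step 1: contraction.* For a unit vector $v$, (6) gives $\|\langle v,\theta\rangle^2\|_{L^p}\le2\epsilon\max(p,u_0)$ for all $p\ge1$. Expanding the exponential gives $\mathbb E\exp(\langle v,\theta\rangle^2/(12\epsilon))\le e^{u_0}$.

Let $\pi$ be the prior and $\pi_s$ the posterior. The variational formula for entropy, with $v$ in the direction of $a_s$, yields
$$
|a_s|^2\le12\epsilon\big(\mathrm{KL}(\pi_s\|\pi)+u_0\big).
$$
Now $\mathbb E\,\mathrm{KL}(\pi_s\|\pi)$ is the mutual information between $\theta$ and $Z_s$, which is at most $s\,\mathbb E|\theta|^2/2$. Since $s_k\le2s_0$ and $12\epsilon s_0\le1/8$, the first assertion follows.

*Step 2: decorrelation.* Fix $s=s_k$. Since $Z_1$ is $\mathcal F_s$-measurable,
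$$
\mathbb E\langle\nabla\Phi(\theta),\theta\rangle=\mathbb E\langle\nabla f(Z_1),\theta\rangle=\mathbb E\langle\nabla f(Z_1),a_s\rangle.
$$
Condition on $\theta$. The standard Gaussian vectors $B_1$ and $B_s/\sqrt s$ have correlation $s^{-1/2}\le c\ell^{-9}$. Consider the convex function $g(x)=\psi_s(s\theta+\sqrt s\,x)/s$. At $B_s/\sqrt s$, its gradient is $a_s/\sqrt s$ and its Hessian is $\Gamma_s$. By (9) and Proposition 8,
$$
\begin{aligned}
\mathbb E[\langle\nabla f(Z_1),a_s\rangle\mid\theta]-\langle\nabla\Phi(\theta),\mathbb E[a_s\mid\theta]\rangle
&=\sqrt s\int_0^{1/\sqrt s}\mathbb E\big[\langle\nabla^2f(\theta+G),\nabla^2g(G_t)\rangle\mid\theta\big]\,dt\\
&\le2\langle\nabla^2\Phi(\theta),\mathbb E[\Gamma_s\mid\theta]\rangle+\frac1{ed}.
\end{aligned}
$$
Averaging over $\theta$ and $k$ gives
$$
\mathbb E\langle\nabla\Phi(\theta),\theta-\theta^+\rangle\le2\,\mathbb E\langle\nabla^2\Phi(\theta),\bar\Gamma\rangle+\frac1{ed}. \tag{15}
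$$

*Step 3: the averaged covariance.* Put $N_k=s_02^{-L}\Gamma_{s_k}\preceq I$. For $k>j$, the estimator $(Z_{s_k}-Z_{s_j})/(s_k-s_j)$ of $\theta$ has an error independent of $\mathcal F_{s_j}$, with covariance $I/(s_k-s_j)$. The posterior mean does at least as well, so $\mathbb E[N_k\mid\mathcal F_{s_j}]\preceq I/(k-j)$.

Lemma 13 therefore applies with $b=C\ell$ and $u=4\ell$. It gives
$$
\mathbb P(\|\bar\Gamma\|_{\rm op}>\kappa)\le(ed)^{-2},\qquad\text{where }\kappa=C\ell^4/s_0\ge\epsilon.
$$
Let $V_0=\mathbb E[\bar\Gamma\,\mathbf 1\{\|\bar\Gamma\|_{\rm op}\le\kappa\}\mid\theta]$. Since $\operatorname{tr}\bar\Gamma\le d$, inequality (15) implies
$$
\mathbb E\langle\nabla\Phi(\theta),\theta-\theta^+\rangle\le2\,\mathbb E\langle\nabla^2\Phi(\theta),V_0\rangle+2/J. \tag{16}
$$
For $W\succeq0$ we have $\langle W,\Gamma_s\rangle\le\mathbb E[\theta^\top W\theta\mid\mathcal F_s]$. Hence $\langle W,V_0\rangle$ obeys the moment bound in (6).

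Split the spectrum of $W$ at $\|W\|_2/\sqrt p$. Apply that moment bound to the lower part. The upper part has trace at most $\sqrt p\,\|W\|_2$, and $V_0\preceq\kappa I$. Thus
$$
\|\langle W,V_0\rangle\|_{L^p}\le3\kappa\sqrt p\,\|W\|_2,\qquad p\ge u_0. \tag{17}
$$

*Step 4: convexity.* Let $G$ be independent of $\theta$. We have
$$
f(\theta^++G+2V_0G)\ge f(\theta+G)+\langle\nabla f(\theta+G),\theta^+-\theta+2V_0G\rangle.
$$
Both $\theta^+$ and $V_0$ are functions of $\theta$. Integration by parts gives
$$
\mathbb E[\langle\nabla f(\theta+G),V_0G\rangle\mid\theta]=\langle\nabla^2\Phi(\theta),V_0\rangle.
$$
Using (16), and then convexity once more,
$$
\begin{aligned}
\mathbb E\Phi(\theta)&\le\mathbb Ef(\theta^++G+2V_0G)+\frac2J\\
&\le\Big(1-\frac1J\Big)\mathbb E\Phi\Big(\frac{\theta^+}{1-1/J}\Big)+\frac1J\,\mathbb Ef\big((I+2JV_0)G\big)+\frac2J.
\end{aligned}
$$
Given $\theta$, the vector $(I+2JV_0)G$ has covariance $I+V$, with $V=4JV_0+4J^2V_0^2$. We have $J\kappa\le C\ell^{-13}/C_1$. For $C_1$ large, it follows that $V\preceq5JV_0\preceq I/2$, and (17) verifies the hypothesis of Proposition 9 with $\sigma=15J\kappa$. The last expectation is therefore at most $\Phi(0)+2\sqrt{u_0}$, which proves the second assertion. ∎

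### 3.5 Proof of Theorems 3 and 4

**Reduction to one observation.** Consider the submodel $\mu=n^{-1}\Sigma M^{-1}x$, $\nu=-m^{-1}SM^{-1}x$, in which $\mu-\nu=x$. The likelihood ratio against $x=0$ is
$$
\exp\big(\langle M^{-1}x,\bar X-\bar Y\rangle-x^\top M^{-1}x/2\big).
$$
Thus $M^{-1/2}(\bar X-\bar Y)$ is sufficient. After replacing $\Theta$ by $M^{-1/2}\Theta$, we may assume that $M=I$ and that we observe either $G$ or $\delta\theta+G$.

**Proof of Theorem 4.** Condition $\theta$ on the event $|\theta|^2<\varepsilon\lambda(I,u_0)$, which has probability at least $9/10$. Then (5) still holds with $2e^{-u}$ on the right. Integrating this tail gives
$$
\big\|\,|P\theta|^2\big\|_{L^p}\le C\varepsilon\lambda(P,p),\qquad p\ge u_0.
$$
A matrix $W\succeq0$ with eigenvalues $w_1\ge\dots\ge w_d\ge w_{d+1}=0$ can be written as $\sum(w_i-w_{i+1})P_i$ with $\operatorname{rk}P_i=i$. Also
$$
\sum_i(w_i-w_{i+1})\sqrt i\le\sum_iw_i/\sqrt i\le\sqrt\ell\,\|W\|_2.
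$$
Hence $\sqrt2\,\delta\theta$ is $\epsilon$-spread with $\epsilon=C\sqrt\ell\,\varepsilon\delta^2$.

Suppose some test has errors summing to at most $\alpha$. The likelihood ratio of $\delta\theta+G$ against $G$ is convex, so the set $\mathcal K$ on which it is at most one is convex. By the Neyman–Pearson lemma,
$$
\mathbb P(G\notin\mathcal K)+\mathbb P(\delta\theta+G\in\mathcal K)\le\alpha.
$$
The function $\varphi(x)=\mathbb P((x+G)/\sqrt2\in\mathcal K)$ is log-concave by Prékopa's theorem. Therefore $\mathcal K'=\{\varphi\ge1/2\}$ is convex, and $f=\operatorname{dist}(\cdot,\mathcal K')$ is convex and 1-Lipschitz.

Since $\mathbb E\varphi(G)\ge1-\alpha$, we have $\mathbb P(G\in\mathcal K')\ge1/2$. Gaussian isoperimetry then gives $\mathbb Ef(G)\le(2\pi)^{-1/2}<0.4$.

Let $z$ be the upper $2\alpha$-quantile of $\mathcal N(0,1)$. Then $z\ge0.84$ and $z\ge c\sqrt{u_0}$. If $f(x)\le z$, the Neyman–Pearson lemma for two Gaussian shifts gives $\varphi(x)\ge2\alpha$. But $\mathbb E\varphi(\sqrt2\,\delta\theta+G)\le\alpha$. Hence $f(\sqrt2\,\delta\theta+G)>z$ with probability at least $1/2$, and
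$$
\mathbb Ef(\sqrt2\,\delta\theta+G)-\mathbb Ef(G)\ge z/2-0.4\ge c\sqrt{u_0}.
$$
This contradicts Theorem 7 when $\varepsilon\delta^2\le c\ell^{-37/2}$ with $c$ small enough. ∎

**Proof of Theorem 3.** It remains to prove the lower bound, and we may assume $\delta^*<\infty$. Fix $\delta>\delta^*$ and put $\varepsilon=c\ell^{-37/2}\delta^{-2}$. By Theorem 4, no random vector with values in $\Theta$ satisfies (5).

Let
$$
\Theta_0=\{\theta\in\Theta:|\theta|^2<\varepsilon\lambda(I,u_0)\}.
$$
This set lies in the ball of radius $\sqrt{2\varepsilon u_0d}$. It therefore contains a $\frac12\sqrt{\varepsilon u_0}$-net $\mathcal N$ with at most $(1+4\sqrt{2d})^d$ points.

We cover $\mathcal N$ by the classical greedy procedure. Suppose $n_{j-1}>0$ points remain. Their uniform distribution violates (5) for some pair $(P_j,u_j)$ with $u_j\ge u_0$. Remove the points satisfying $|P_j\theta|^2\ge\varepsilon\lambda(P_j,u_j)$, and let $n_j$ be the number left. Then
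$$
e^{-u_j}<\frac{n_{j-1}-n_j}{n_{j-1}}\le\sum_{n_j<i\le n_{j-1}}\frac1i.
$$
When no point remains, add the pair $(I,u_0)$. The resulting family satisfies
$$
\sum_je^{-u_j}\le2+d\log(1+4\sqrt{2d})\le e^{2\ell}.
$$
By the triangle inequality, every $\theta\in\Theta$ has $|P_j\theta|^2\ge\varepsilon\lambda(P_j,u_j)/4$ for some $j$.

Replace each $u_j$ by $3\ell u_j\ge u_j+u_0+2\ell$. The family becomes admissible, and each $\lambda(P_j,u_j)$ grows by a factor at most $3\ell$. Hence
$$
\delta_{\rm agg}^2\le12\ell/\varepsilon\le C\ell^{20}\delta^2.
$$
Letting $\delta$ decrease to $\delta^*$ completes the proof. ∎

### 3.6 Additional proofs

**Proof of (10).** We may assume $\mathcal T$ finite. The majorizing measure theorem provides sets $\mathcal T_k\subset\mathcal T$ with at most $2^{2^k}$ points such that
$$
\sup_{x\in\mathcal T}\sum_k2^{k/2}\operatorname{dist}(x,\mathcal T_k)\le C\,\mathbb E\sup_{x\in\mathcal T}\langle x,G\rangle.
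$$
Let $k_0$ be the least integer with $2^{k_0}\ge p$. Join $0$ to $x$ through the nearest points of $\mathcal T_{k_0},\mathcal T_{k_0+1},\dots$. There are at most $2^{2^{k+1}}$ links at level $k$.

Apply Markov's inequality with exponent $q=2^{k+2}$ at level $k$. For $t\ge2$, with probability at least $1-2t^{-2p}$, every link $y$ at every level satisfies $|\langle y,\xi\rangle|\le t\sqrt q\,|y|$. Sum along the chains and integrate in $t$. ∎

**Proof of Lemma 13.** We use the matrix Freedman inequality (Tropp, 2011). For symmetric martingale differences bounded above by $RI$, consider the event that their sum has an eigenvalue above $\sqrt{2wu}+2Ru/3$ while their predictable quadratic variation has norm at most $w$. Its probability is at most $de^{-u}$.

For a dyadic interval $\mathcal I$ with first element $j$, put
$$
H_{\mathcal I}=\mathbb E\Big[\sum_{k\in\mathcal I}N_k\,\Big|\,\mathcal G_j\Big]\preceq bI.
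$$
Let $\Xi_i$ be the sum of the $H_{\mathcal I}$ over intervals of length $2^i$. Then $\Xi_L\preceq bI$ and $\Xi_0=\sum N_k$.

If $\mathcal I',\mathcal I''$ are the halves of $\mathcal I$, set $D_{\mathcal I}=H_{\mathcal I'}+H_{\mathcal I''}-H_{\mathcal I}$. At each level $i$, these matrices are martingale differences with sum $\Xi_{i-1}-\Xi_i$. They satisfy $D_{\mathcal I}\preceq2bI$ and $\mathbb E[D_{\mathcal I}^2\mid\mathcal G_j]\preceq2bH_{\mathcal I}$. Hence, for every $v>0$,
$$
\mathbb P\Big(\|\Xi_{i-1}\|_{\rm op}>(\sqrt v+\sqrt{2bu})^2,\ \|\Xi_i\|_{\rm op}\le v\Big)\le de^{-u}.
$$
Start from $v=b$ and iterate over the $L$ levels. ∎

**Proof of Proposition 6.** Let $k=\lfloor\sqrt d/\ell\rfloor$. Let $\Theta$ consist of the vectors in $\{0,\pm1\}^d$ with between $k/2$ and $2k$ nonzero entries.

For $s<\sqrt d$, the $s$-sparse vectors of squared norm at least $Cs\log(1+d/s^2)$ can be detected with errors summing to at most $1/10$ (Collier, Comminges and Tsybakov, 2017). Taking $s=2k$ gives $(\delta^*)^2\le C\log\ell$.

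Now let $\theta$ have independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability $k/d$. Their squared $\psi_2$-norm is at most $C/\ell$, and
$$
\mathbb E|P\theta|^2=(k/d)\operatorname{rk}P\le\sqrt{\operatorname{rk}P}/\ell.
$$
The Hanson–Wright inequality gives $\mathbb P(|P\theta|^2>C\lambda(P,u)/\ell)\le e^{-u}$ for $u\ge1$. Also $\mathbb P(\theta\in\Theta)\ge1/2$ for large $d$. Thus, for any admissible family, some $\theta\in\Theta$ has $|P_j\theta|^2\le C\lambda(P_j,u_j)/\ell$ for all $j$. Hence $\delta_{\rm agg}^2\ge c\ell$. ∎
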